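# The Cost of Cycle Detection in Computation Tree Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cycle-CTL\* extends CTL\* with quantifiers over paths that return to their first world infinitely often. Fontaine, Mogavero, Murano, Perelli and Sorrentino showed that model checking stays in the same complexity classes as for CTL\*. For a fixed formula, however, their procedure is quadratic in the structure, while CTL\* needs only linear time.

We prove a dichotomy for all *outer* formulas, those in which no cycle quantifier occurs under another path quantifier. Either the formula has a pumping property and can be evaluated at all worlds in linear time, or its evaluation is linear-time equivalent to answering a batch of reachability queries in a directed graph. Under the $k$-Cycle Hypothesis, the latter takes essentially quadratic time. This classifies the extensions of CTL\* by outer formulas used as freely nested modalities. Unconditionally, if two parties share the transitions over $n$ worlds, the two cases cost $O(n\log n)$ and $\Theta(n^2)$ bits.

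For one cycle quantifier over an LTL formula, the pumping property coincides with invariance under finite coverings and is PSPACE-complete to recognize. Finally, every covering-invariant formula, with any nesting, can be evaluated in linear time.

## 1 Introduction

*Model checking* asks whether a finite system satisfies a temporal specification. Since the system is usually far larger than the specification, the dependence of the running time on the system is decisive. For the branching-time logic CTL\* [8], it is linear [9]. One takes the product of the system with a Büchi automaton, and a single decomposition into strongly connected components gives the answer at all worlds.

Fontaine et al. [10, 11] introduced *Cycle-CTL\**, which adds a quantifier $\mathsf E^{\circlearrowleft}$ over the paths that visit their first world infinitely often. They proved that model checking is PSPACE-complete, with NLOGSPACE-complete data complexity, as for CTL\*. The procedure of [10], however, runs a separate emptiness test for each world, and so takes quadratic time. The complexity classes do not reveal whether this loss is necessary.

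In this paper we determine how far that procedure can be improved. We call a formula *pumpable* if its meaning does not change when cycles are required to have witnesses whose loops can be repeated at will. We give an algorithm that evaluates any pumpable formula $\varphi$ on a structure $\mathcal K$ in time $2^{O(|\varphi|)}|\mathcal K|$, the bound known for CTL\*. It covers the scheduler and prompt-parity examples of [10].

Our main result is a matching lower bound. Consider any formula that is not pumpable and is *outer*, meaning that no cycle quantifier occurs under another path quantifier. Then evaluating it at all worlds is linear-time equivalent to deciding reachability for a list of vertex pairs in a directed graph. Under the $k$-Cycle Hypothesis [2], that problem has no algorithm with exponent below two [6]. In particular, under this hypothesis, checking the single formula

$$\mathsf{EX}\,\mathsf E^{\circlearrowleft}(\text{“}\mathtt p\text{ holds exactly once”})$$

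at the initial world takes time $|\mathcal K|^{2-o(1)}$. The same reduction gives an unconditional dichotomy in communication complexity.

We also describe the boundary in model-theoretic terms. For $\psi$ in LTL, the formula $\mathsf E^{\circlearrowleft}\psi$ is pumpable iff it is invariant under finite coverings, and this is decided by a test on five words. Covering invariance also suffices for linear time in the whole logic. Hence the additional cost arises only for formulas that can distinguish a structure from one of its finite coverings.

Conditional lower bounds are known for $\omega$-regular objectives given as part of the input [5], and for regular path queries [4]. Polynomial upper bounds are known for dynamic logic with loop tests [15]. The result closest in form to ours is the classification of regular simple-path queries by Bagan, Bonifati and Groz [3], where a pumping condition separates polynomial from NP-hard cases. To our knowledge, neither a superlinear lower bound for a fixed Cycle-CTL\* formula nor a classification of its linear-time modalities was known.

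## 2 Cycles and Pumpable Cycles

In this section we recall the logic of [10] and introduce the two properties that govern its cost.

**Models.** All structures are finite. A *Kripke structure* $\mathcal K=\langle \mathrm{AP},W,R,L,w_I\rangle$ has worlds $W$, a left-total transition relation $R$, a labeling $L:W\to 2^{\mathrm{AP}}$ and an initial world $w_I$. Its size is $|\mathcal K|=|W|+|R|$.

A *path* is an infinite sequence of worlds following $R$. It is a *cycle* if its first world occurs infinitely often. A *loop at $w$* is a nonempty finite sequence of worlds that starts at $w$, follows $R$, and ends at a predecessor of $w$. It may revisit $w$. Thus the cycles from $w$ are the infinite concatenations of loops at $w$.

**Definition 1 (Covering).** A *covering* of $\mathcal K$ is a finite structure $\mathcal K'$ with a surjection $\kappa:W'\to W$ that preserves labels and transitions, such that for each $(u,v)\in R$ the transitions from $\kappa^{-1}(u)$ to $\kappa^{-1}(v)$ form a bijection between these sets.

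Paths of $\mathcal K$ lift uniquely once a starting world is chosen, and each loop at $w$ permutes $\kappa^{-1}(w)$.

**Syntax.** State formulas $\varphi$ and path formulas $\psi$ are given by

$$\varphi::=\mathtt p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\mathsf E\psi\mid\mathsf E^{\circlearrowleft}\psi,\qquad \psi::=\varphi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi .$$

The universal quantifiers, $\mathsf F$, $\mathsf G$ and the other connectives are abbreviations. The *depth* of an LTL formula is its nesting depth of $\mathsf X$ and $\mathsf U$.

**Definition 2 (Outer formulas).** A state formula is *outer* if no cycle quantifier lies in the scope of another path quantifier. For a set $M$ of outer formulas, $\mathrm{CTL}^\star[M]$ is obtained by adding one rule to CTL\*: a member of $M$, with state formulas substituted for its propositions, is a state formula.

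The members of $M$ thus act as modalities that can be nested freely. Taking all $\mathsf E^{\circlearrowleft}\psi$ with $\psi$ in LTL gives the whole of Cycle-CTL\*.

**Semantics.** The CTL\* constructs have their usual meaning, and $\mathcal K,w\models\mathsf E^{\circlearrowleft}\psi$ iff some cycle from $w$ satisfies $\psi$. We use one auxiliary quantifier.

**Definition 3 (Pumpability).** We write $\mathcal K,w\models\mathsf E^{\mathrm{pump}}\psi$ if there are loops $x_1,z_1,\dots,x_k,z_k,y$ at $w$, with $k\ge0$, such that

$$x_1(z_1x_1)^n\cdots x_k(z_kx_k)^n\,y^\omega\models\psi\qquad\text{for all }n\ge0 .$$

Let $\varphi^{\mathrm{pump}}$ be $\varphi$ with every $\mathsf E^{\circlearrowleft}$ replaced by $\mathsf E^{\mathrm{pump}}$. The formula $\varphi$ is *pumpable* if it agrees with $\varphi^{\mathrm{pump}}$ at all worlds of all finite structures.

A formula is *covering-invariant* if, for every covering, it has the same value at $w'$ as at $\kappa(w')$. Coverings are bisimulations, so this includes every formula that is bisimulation-invariant on finite structures.

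**Examples.** Let $\psi_{\mathrm{once}}=\mathsf F\mathtt p\wedge\mathsf G(\mathtt p\to\mathsf{XG}\neg\mathtt p)$. Then $\mathsf E^{\circlearrowleft}\psi_{\mathrm{once}}$ holds at an unlabeled world with a self-loop and a second loop through one $\mathtt p$-world. It is not pumpable: in a family as in Definition 3, the number of occurrences of $\mathtt p$ is zero, infinite, or unbounded in $n$.

Next, let $\psi_{\mathtt{pq}}$ be an LTL formula saying that $\mathtt p$ and $\mathtt q$ never hold together and that their occurrences spell a finite word in $\mathtt p(\mathtt{qp})^*$. Define $\psi_{\mathtt{qp}}$ symmetrically, and put

$$\varphi_{\mathrm{alt}}=\mathsf E^{\circlearrowleft}\psi_{\mathtt{pq}}\wedge\mathsf E^{\circlearrowleft}\psi_{\mathtt{qp}} .$$

If $\varphi_{\mathrm{alt}}$ holds, Lemma 1 below gives witnesses $xy^\omega$ and $zy'^\omega$ made of loops. Then $x(zx)^ny^\omega$ and $z(xz)^ny^\omega$ are witnesses for every $n$. So $\varphi_{\mathrm{alt}}$ is pumpable.

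On the other hand, $\varphi_{\mathrm{alt}}$ holds at an unlabeled world with a self-loop, a loop through a $\mathtt p$-world and a loop through a $\mathtt q$-world. Both conjuncts fail in the double covering in which the last two loops exchange the copies. So neither $\varphi_{\mathrm{alt}}$ nor its conjuncts are covering-invariant.

## 3 Model-Theoretic Properties

We first express both cycle quantifiers through a finite semigroup attached to each world. We then compare pumpability with covering invariance.

**Loop Semigroups.** Read a path formula $\psi$ as an LTL formula over its maximal state subformulas, and take any nondeterministic Büchi automaton for it. Let $Q$ be its set of states and $F$ its accepting set. One with $2^{O(|\psi|)}$ states can be built in time $2^{O(|\psi|)}$ [20]. Each world supplies a letter, namely the values of these subformulas.

The *product* $P$ has vertices $W\times Q$. It has an edge $(u,p)\to(v,q)$ if $(u,v)\in R$ and the automaton can move from $p$ to $q$ on the letter of $u$. An edge is *inner* if its ends lie in the same strongly connected component. A vertex is *good* if it lies on a nonempty closed walk through $W\times F$.

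For a loop $x$, write $p\to_xq$ if the automaton has a run from $p$ to $q$ on $x$, and $p\Rightarrow_xq$ if some such run visits $F$. The map $h(x)=(\to_x,\Rightarrow_x)$ is a morphism into the usual finite transition semigroup, so we also write $\to_s$ and $\Rightarrow_s$ for $s=h(x)$. Put

$$T_w=\{h(x):x\text{ is a loop at }w\}.$$

An element $s\in T_w$ is *regular* if $s=sts$ for some $t\in T_w$. Let $S_w$ be the subsemigroup generated by the regular elements. It contains all idempotents of $T_w$. Throughout, $\tau\ge2$ denotes an exponent such that every $\tau$-th power in the semigroup at hand is idempotent.

A pair $(s,e)$ is *linked* if $e^2=e$ and $se=s$. It is *accepting* if, in addition, $q_0\to_sq\Rightarrow_eq$ for some initial state $q_0$ and some $q$. For a subsemigroup $B$, write $p\leadsto_Bq$ if $p=q$ or $p\to_sq$ for some $s\in B$. Note that $p\leadsto_{T_w}q$ iff $(w,q)$ is reachable from $(w,p)$ in $P$.

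**Lemma 1.** *The following are equivalent:*

1. *$\mathcal K,w\models\mathsf E^{\circlearrowleft}\psi$;*
2. *$T_w$ contains an accepting pair;*
3. *$q_0\leadsto_{T_w}q$ for some initial $q_0$ and some good $(w,q)$.*

*In this case $xy^\omega\models\psi$ for some loops $x,y$ at $w$. The same equivalences hold with $\mathsf E^{\mathrm{pump}}$ and $S_w$ in place of $\mathsf E^{\circlearrowleft}$ and $T_w$.*

*Proof.* We prove (3)⇒(2) for both versions together. As $(w,q)$ is good, $q\Rightarrow_yq$ for some loop $y$. Put $e=h(y)^\tau\in S_w$. If $q_0=q$, then $(e,e)$ is accepting. If $q_0\to_sq$, then $(se,e)$ is accepting.

Consider the first version. An accepting pair $(h(x),h(y))$ gives the accepted cycle $xy^\omega$, so (2)⇒(1). In an accepting run on a cycle, some state $q$ occurs at infinitely many visits to $w$. Then $(w,q)$ is good, so (1)⇒(3).

Consider the second version. Let $(s,e)$ be accepting, with $s=s_1\cdots s_k$ and $s_it_is_i=s_i$. Choose loops with $h(x_i)=s_i$, $h(z_i)=t_i$ and $h(y)=e$. Then $h(x_i(z_ix_i)^n)=s_i$ for all $n$, so (2)⇒(1).

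Finally, take a family as in Definition 3 and set $n=\tau$. Each $s_i=h(x_i(z_ix_i)^\tau)$ is regular, because

$$s_i\;h\big((z_ix_i)^{\tau-1}z_i\big)\;s_i=h\big(x_i(z_ix_i)^{3\tau}\big)=s_i .$$

Cut the tail $y^\omega$ into blocks $y^\tau$. In an accepting run, some state $q$ occurs at the end of infinitely many blocks. Then $(w,q)$ is good, and $q_0\to_sq$ for $s=s_1\cdots s_kh(y)^\tau\in S_w$. So (1)⇒(3). ∎

The next lemma is the core of the lower bound. It finds an element whose presence changes the value of a formula, although any product that uses it twice contributes nothing new. The ordering by ideals is related to the analysis of maximal subsemigroups in [12]. We write $T^1$ for $T$ with an identity adjoined, and $\langle\cdot\rangle$ for the generated subsemigroup.

**Lemma 2 (Critical element).** *Let $T$ be a finite semigroup and let $S$ be generated by its regular elements. Let $\mathrm{val}$ be a Boolean function on subsemigroups of $T$ that depends only on the linked pairs they contain. If $\mathrm{val}(S)\ne\mathrm{val}(T)$, there are a subsemigroup $B$ and a linked pair $(s,e)$ of $T$ such that*

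$$T^1sT^1sT^1\subseteq B\qquad\text{and}\qquad\mathrm{val}(B)\ne\mathrm{val}(\langle B,s\rangle).$$

*Proof.* Let $I(t)=T^1tT^1$. Call $t$ *stable* if $te=t$ for some idempotent $e\in T$. List $T$ as $s_1,s_2,\dots$ in nondecreasing order of $|I(s_i)|$, putting stable elements first in case of a tie. The semigroups $B_i=\langle S,s_1,\dots,s_i\rangle$ grow from $S$ to $T$. Choose $i$ with $\mathrm{val}(B_{i-1})\ne\mathrm{val}(B_i)$, and put $B=B_{i-1}$ and $s=s_i$. As $s\notin B$, it is not regular.

We show that $s$ is stable. Some linked pair $(s',e')$ lies in $B_i$ but not in $B$. Since $e'\in S$, we have $s'\in B_i\setminus B$. Hence $s'\in I(s)$, and so $|I(s')|\le|I(s)|$. But $s'$ does not precede $s$ in the list, so the two sizes are equal. As $s'$ is stable, the rule for ties makes $s$ stable too.

Now let $t\in T^1sT^1sT^1$. If $I(t)\subsetneq I(s)$, then $t$ precedes $s$ and belongs to $B$. Otherwise $s\in I(t)$, so $s=asbsc$ for some $a,b,c\in T^1$. We show that this makes $s$ regular, a contradiction.

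Iterating the equation gives $s=fsc^\tau$, where $f=(asb)^\tau$ is idempotent. Hence $fs=s$. With $d=b(asb)^{\tau-1}$ we have $f=asd=af(sd)$, and iterating gives $f=a^\tau f(sd)^\tau$. Since $(sd)^\tau$ is idempotent, $f=f(sd)^\tau$. Since $fs=s$, the right side equals $(sd)^\tau$. Therefore $s=fs=s\cdot d(sd)^{\tau-1}\cdot s$. ∎

**Invariance Properties.** We need a form of the generalized stuttering principle for LTL [14], and include its short proof. Two infinite words are *$d$-similar* if they can be written as $z_0^{k_0}z_1^{k_1}\cdots$ and $z_0^{l_0}z_1^{l_1}\cdots$, with nonempty words $z_i$ and positive exponents, such that for every $i$ either $k_i=l_i$ or $k_i,l_i>d$.

**Lemma 3.** *Two $d$-similar words satisfy the same LTL formulas of depth at most $d$.*

*Proof.* We use induction on $d$. The first letters agree, which settles propositions, and Boolean connectives are immediate. Let $d\ge1$. Removing the first letters leaves $(d-1)$-similar words, which settles $\mathsf X$.

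For $\mathsf U$, consider a position at offset $o$ in a copy of $z_i$ that is followed by $r$ further copies in its block. Give it the class $(i,\min(r,d),o)$. Suffixes at positions of the same class are $(d-1)$-similar, so the arguments of the until have fixed values on each class. Both words have the same classes, with first occurrences in the same order. This order determines the value of the until. ∎

**Theorem 1 (Characterization).** *Let $\psi$ be an LTL formula of depth $d$, and let $N=d+1$. The following are equivalent.*

1. *$\mathsf E^{\circlearrowleft}\psi$ is pumpable.*
2. *$\mathsf E^{\circlearrowleft}\psi$ is covering-invariant.*
3. *Let $x,y$ be any nonempty words over $2^{\mathrm{AP}}$ with the same first letter and with $xy^\omega\models\psi$. Put $\bar x=xy^N$ and $\bar y=y^N$. Then $\psi$ holds on at least one of*

$$\bar y^\omega,\qquad\bar x^\omega,\qquad\bar y\,\bar x^\omega,\qquad\bar x^N\bar y^\omega,\qquad\bar y\,\bar x^N\bar y^\omega .$$

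*Proof.* Assume (3), and let $\mathcal K,w\models\mathsf E^{\circlearrowleft}\psi$. Lemma 1 gives loops $x,y$ at $w$ with $xy^\omega\models\psi$, so one of the five corresponding paths satisfies $\psi$. By Lemma 3 it still does when its leading factors $\bar y$ and $\bar x^N$, where present, are raised to any power $k\ge1$.

The choices $k=2n+1$ give a family as in Definition 3. In a covering, choose instead a multiple $k$ of the orders of the permutations induced by $\bar x$ and $\bar y$. Then every lift of the path is a cycle. In the other direction, $\mathsf E^{\mathrm{pump}}\psi$ implies $\mathsf E^{\circlearrowleft}\psi$, and cycles of a covering project to cycles. This proves (1) and (2).

Now let $x,y$ violate (3). Let $\mathcal K$ consist of two simple loops, labeled $\bar x$ and $\bar y$, that share only their first world $w$. Consider a cycle from $w$ that uses $\bar x$ exactly $j$ times. By Lemma 3 we may shorten each finite block of copies of $y$ to $y^N$, and then shorten $\bar x^j$ to $\bar x^N$ if $N\le j<\infty$. So if $j=0$ or $N\le j\le\infty$, the cycle agrees on $\psi$ with one of the five words.

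Every cycle from $w$ satisfying $\psi$ therefore has $1\le j<N$, and $\bar x\bar y^\omega=xy^\omega$ is such a cycle. In a family as in Definition 3, the number $j$ is zero, infinite, or unbounded in $n$. Hence (1) fails.

Next take the covering with worlds $W\times\mathbb Z_N$ in which the last transition of $\bar x$ adds $1$ and all others add $0$. On a cycle from $(w,0)$, the number $j$ is infinite or a multiple of $N$. Hence (2) fails. ∎

Every $\psi$ of depth at most one passes the test. Indeed, $xy^\omega$ and $\bar x^\omega$ share the prefix $xy$, which has length at least two and contains all their letters. Depth two is enough to fail it: take $\mathsf F(\mathtt p\wedge\mathsf F\mathtt q)\wedge\mathsf G(\mathtt q\to\mathsf G\neg\mathtt p)$, with $x=\emptyset\,\{\mathtt p\}\{\mathtt q\}$ and $y$ the single letter $\emptyset$.

## 4 Decision Problems

In this section we give two linear-time algorithms and then prove the lower bounds. *Evaluating* $\varphi$ means computing all worlds that satisfy it, and *model checking* means deciding it at $w_I$. Running times refer to the word RAM.

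**Linear-Time Evaluation.** Both algorithms label worlds bottom-up and treat $\mathsf E\psi$ as usual, by a backward search from the good vertices. For $\mathsf E^{\circlearrowleft}\psi$, each replaces the reachability test of Lemma 1 by a smaller relation that can be computed for all worlds at once.

**Theorem 2 (Pumpable formulas).** *Every pumpable formula $\varphi$ can be evaluated in time $2^{O(|\varphi|)}|\mathcal K|$.*

*Proof.* We evaluate $\varphi^{\mathrm{pump}}$. By Lemma 1, it suffices to compute $\leadsto_{S_w}$ for all $w$.

Let $P^2$ be the graph on $W\times Q\times Q$ whose edges are the pairs of edges of $P$ over a common transition of $\mathcal K$. Call its vertices $(u,r,r)$ *diagonal*. Write $p\prec_wq$ if one of the following holds:

- (a) $(w,p)$ and $(w,q)$ lie in the same component of $P$;
- (b) $P^2$ has a walk from $(w,p,q)$ to a diagonal vertex whose second projection uses only inner edges;
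- (c) $P^2$ has a walk from a diagonal vertex to $(w,p,q)$ whose first projection uses only inner edges.

One component decomposition and two graph searches compute these relations for all $w$. Including their reflexive transitive closures $\prec_w^*$, this takes time $O(|Q|^4|\mathcal K|)$. We claim that $\prec_w^*$ equals $\leadsto_{S_w}$.

Let $p\prec_wq$ with $p\ne q$. In case (a) there are loops with $p\to_xq\to_zp$, so the regular element $h(x(zx)^\tau)$ leads from $p$ to $q$. In case (b), let the walk end at $(u,r,r)$. Then $(u,r)$ lies in the component of $(w,q)$. Appending a walk from $(u,r)$ to $(w,q)$ to both projections gives a loop $x$ with $p\to_xq$ and $q\to_xq$. In case (c), prepending a walk gives, in the same way, $p\to_xp$ and $p\to_xq$. In the last two cases the idempotent $h(x)^\tau$ leads from $p$ to $q$. So $\prec_w^*$ is contained in $\leadsto_{S_w}$.

For the converse, it suffices to treat $p\to_sq$ with $s=sts$. Choose loops with $h(x)=s$ and $h(z)=t$. Then $h((xz)^ix)=s$ for $i\ge0$, and $h((xz)^i)=st$ for $i\ge1$. In a run from $p$ to $q$ on $(xz)^{|Q|}x$, the same state $r$ is reached after two different prefixes $(xz)^i$. Hence

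$$(p=r\ \text{ or }\ p\to_{xz}r),\qquad r\to_xr'\to_zr\ \text{ for some }r',\qquad r\to_xq .$$

Now $p\prec_wr$ by (b), $r\prec_wr'$ by (a), and $r'\prec_wq$ by (c). ∎

The second algorithm rests on the theorem of Ribes and Zalesskii [17]: *if $H_1,\dots,H_k$ are finitely generated subgroups of a free group and $g\notin H_1\cdots H_k$, then some morphism $\gamma$ to a finite group has $\gamma(g)\notin\gamma(H_1\cdots H_k)$.* The device of reversing edges inside components comes from the computation of profinite closures of regular languages [16, 19].

**Theorem 3 (Covering-invariant formulas).** *Every covering-invariant formula $\varphi$ can be evaluated in time $2^{O(|\varphi|)}|\mathcal K|$.*

*Proof.* Let $\mathbb F$ be the free group on $R$. Label each edge of $P$ by its transition $\rho\in R$. For each inner edge add a reverse edge labeled $\rho^{-1}$, and call the result $P^\pm$. Write $\Delta_w(p,q)$ if $P^\pm$ has a walk from $(w,p)$ to $(w,q)$ whose label is $1$ in $\mathbb F$.

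Words equal to $1$ are generated from the empty word by concatenation and by enclosing in a letter and its inverse. So $\Delta$ is the least family of reflexive transitive relations closed under this rule: if $\Delta_v(p',q')$, and edges $(u,p)\to(v,p')$ and $(v,q')\to(u,q)$ have inverse labels, then $\Delta_u(p,q)$. These are $O(|Q|^4|\mathcal K|)$ Horn clauses of constant length, and their least solution is computable in linear time [7].

The algorithm labels $w$ with $\mathsf E^{\circlearrowleft}\psi$ iff $\Delta_w(q_0,q)$ for some initial $q_0$ and good $(w,q)$. Here $P$ is built from the labels computed so far. We show that the resulting labels are the true values in a suitable covering.

For a morphism $\gamma$ from $\mathbb F$ to a finite group $\Gamma$, let $\mathcal K^\gamma$ be the covering with worlds $W\times\Gamma$ and transitions $(u,g)\to(v,g\gamma(\rho))$ for $\rho=(u,v)$. Let $P^\gamma$ be its product with the automaton, with letters copied from $\mathcal K$. Some power of each closed walk of $P$ lifts to closed walks. So lifts of inner edges are inner, and a vertex of $P^\gamma$ is good iff its image is. A reverse edge can therefore be simulated by a walk in $P^\gamma$. It follows that $\Delta_w(p,q)$ implies that $((w,g),p)$ reaches $((w,g),q)$, for all $\gamma$ and $g$.

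Suppose that $\Delta_w(p,q)$ fails. Let $Z\subseteq\mathbb F$ be the set of labels of walks from $(w,p)$ to $(w,q)$ in $P^\pm$, so that $1\notin Z$. Such a walk never re-enters a component, so there are finitely many choices for its sequence of edges between components. Within a component all edges are reversible, so the labels of walks between two given vertices form a coset of a finitely generated subgroup. After conjugating these subgroups, $Z$ is a finite union of sets $gH_1\cdots H_k$. By the Ribes–Zalesskii theorem, $1\notin\gamma(Z)$ for some $\gamma$. Then $((w,g),p)$ does not reach $((w,g),q)$ in $P^\gamma$, for any $g$.

Take the direct product $\gamma$ of these morphisms over all cycle subformulas and all failing triples $(w,p,q)$. By Lemma 1 and induction on subformulas, the labels computed at $w$ are the true values at every $(w,g)$ in $\mathcal K^\gamma$. As $\varphi$ is covering-invariant, its label is also its value at $w$. ∎

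The covering is used only in the proof and is never constructed.

**Lower Bounds.** An instance of PairReach is a directed graph $D=(V,E)$ with pairs of vertices $(a_1,b_1),\dots,(a_\ell,b_\ell)$, where $\ell\ge1$. Its size is $m=|V|+|E|+\ell$. The task is to report, for each $i$, whether $b_i$ is reachable from $a_i$. SomePair asks whether this holds for at least one $i$.

The *$k$-Cycle Hypothesis* [2] states that for every $\varepsilon>0$ there is a $k$ such that no algorithm, even a randomized one, detects a simple cycle of length $k$ in $m$-edge directed graphs in time $O(m^{2-\varepsilon})$. It is known to exclude time $O(m^{2-\varepsilon})$ for SomePair, for every $\varepsilon>0$ [6].

We recall the reason, which is color coding [1]. Color the vertices randomly by $\mathbb Z_k$ and keep the edges that increase the color by one. Split each vertex of color $0$ into a source and a sink, and let these form a pair. A connected pair yields a $k$-cycle, and a given $k$-cycle yields a connected pair with probability at least $k^{-k}$.

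**Theorem 4 (Dichotomy for outer formulas).** *Fix an outer formula $\varphi$.*

1. *If $\varphi$ is pumpable, it can be evaluated in linear time.*
2. *Otherwise, evaluating $\varphi$ is equivalent to PairReach under linear-time reductions. Moreover, SomePair reduces in linear time to model checking one of $\mathsf{EX}\varphi$ and $\mathsf{EX}\neg\varphi$.*

*Proof.* Item 1 follows from Theorem 2. For item 2, write $\varphi$ as a Boolean combination of CTL\* state formulas and formulas $\mathsf E^{\circlearrowleft}\psi_j$, where each $\psi_j$ is a CTL\* path formula. Take the disjoint union of automata for the $\psi_j$. With the appropriate initial states it recognizes each $\psi_j$, so one morphism $h$ and one product $P$ serve all $j$.

The CTL\* subformulas, the graph $P$ and its good vertices are computable in linear time. By Lemma 1, it remains to answer $O(|W|)$ reachability queries in $P$. So evaluation reduces to PairReach.

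For the converse, fix $\mathcal K$ and $w$ at which $\varphi$ and $\varphi^{\mathrm{pump}}$ disagree, and put $T=T_w$. For a subsemigroup $B$ of $T$, let $\mathrm{val}(B)$ be the value of $\varphi$ at $w$ when each $\mathsf E^{\circlearrowleft}\psi_j$ is read as "$B$ contains an accepting pair for $\psi_j$". By Lemma 1, $\mathrm{val}(S_w)\ne\mathrm{val}(T)$. Take $B$ and $(s,e)$ from Lemma 2. Choose loops $x$, $y$ and $z_t$ at $w$ with

$$h(x)=s,\qquad h(y)=e,\qquad h(z_t)=t\quad(t\in B).$$

All these objects depend only on $\varphi$.

*The construction.* Given an instance of PairReach, we build a structure $\mathcal K_D$. Its *junctions* are the vertices of $D$ and new worlds $c_1,\dots,c_\ell$. Each junction is a copy of $w$, and copies of worlds inherit their labels.

Let $z=w\,w_1\cdots w_{k-1}$ be a loop. A *$z$-link* from a junction to a set $Y$ of junctions is a chain that starts at that junction and runs through fresh copies of $w_1,\dots,w_{k-1}$. The last world of the chain has a transition to each member of $Y$. We add:

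- a $z_t$-link from $c_i$ to $\{c_i\}$, for every $i$ and every $t\in B$;
- an $x$-link from $c_i$ to $\{a_i\}$, for every $i$;
- a $y$-link from $v$ to $\{v':(v,v')\in E\}\cup\{c_i:b_i=v\}$, for every $v\in V$.

Next we add $\mathcal K$ itself, and give each copy of a world $u$ transitions to all successors of $u$ in $\mathcal K$. No transition leads back from $\mathcal K$. The map sending every world to its original is now a bisimulation. It therefore preserves CTL\* state formulas, and with them the letters read by the automaton.

Finally, add a fresh initial world with transitions to $c_1,\dots,c_\ell$. The structure $\mathcal K_D$ has $O(|V|+\ell)$ worlds and is built in time $O(m)$.

*Correctness.* We claim that, in $\mathcal K_D$,

$$T_{c_i}=\begin{cases}\langle B,s\rangle&\text{if $b_i$ is reachable from $a_i$,}\\ B&\text{otherwise.}\end{cases}$$

The $z_t$-links give $B\subseteq T_{c_i}$. Every loop at $c_i$ is a sequence of links, and we distinguish cases by its number of $x$-links.

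- With no $x$-link, the loop consists of $z_t$-links at $c_i$. Its value lies in $B$.
- With at least two, its value lies in $T^1sT^1sT^1\subseteq B$.
- With exactly one, the loop takes some $z_t$-links and then the $x$-link to $a_i$. It then follows $k\ge1$ $y$-links to some $c_j$, after which only $z_t$-links are available. So $j=i$, and the $y$-links trace a walk from $a_i$ to $b_i$ in $D$. Since $se^k=s$, the value lies in $\langle B,s\rangle$.

Conversely, a walk from $a_i$ to $b_i$ gives a loop at $c_i$ of value $se^k=s$. This proves the claim.

By Lemma 1, the value of $\varphi$ at $c_i$ is $\mathrm{val}(T_{c_i})$. Since $\mathrm{val}(B)\ne\mathrm{val}(\langle B,s\rangle)$, this value answers the $i$-th query. If $\mathrm{val}(\langle B,s\rangle)$ is true, then $\mathsf{EX}\varphi$ at the initial world decides SomePair. Otherwise $\mathsf{EX}\neg\varphi$ does. ∎

For a single modality $\mathsf E^{\circlearrowleft}\psi$ the function $\mathrm{val}$ is monotone, so the hard formula is $\mathsf{EX}\,\mathsf E^{\circlearrowleft}\psi$. Taking $\psi_{\mathrm{once}}$ gives the formula of the introduction. It uses one proposition and lies in the existential-cycle fragment of [10].

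**Theorem 5 (Dichotomy for logics).** *Let $M$ be a set of outer formulas. If all its members are pumpable, every $\varphi\in\mathrm{CTL}^\star[M]$ can be evaluated in time $2^{O(|\varphi|)}|\mathcal K|$. Otherwise, under the $k$-Cycle Hypothesis, some fixed formula of $\mathrm{CTL}^\star[M]$ cannot be model checked in time $O(|\mathcal K|^{2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* The constructs of CTL\* preserve pumpability. So does the substitution of pumpable formulas into a pumpable $\mu$, since $\mu$ and $\mu^{\mathrm{pump}}$ agree under every labeling. Theorem 2 thus gives the first statement, and Theorem 4 gives the second. ∎

The cycle modalities in the scheduler and prompt-parity examples of [10] have depth one, so both examples fall in the linear case.

The two cases can also be separated without any hypothesis. Suppose that two players know $W$ and $L$, with $|W|=n$. Each holds a set of transitions, and $R$ is the union of the two sets.

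**Theorem 6 (Communication).** *Fix an outer formula $\varphi$. If it is pumpable, the players can evaluate it deterministically with $O(n\log n)$ bits. Otherwise they need $\Theta(n^2)$ bits, even with bounded-error randomization.*

*Proof.* The algorithm of Theorem 2 accesses $R$ through a constant number of searches and component decompositions, in graphs with $O(n)$ vertices. Each edge of these graphs is known to a player who holds the underlying transition. A depth-first search takes $O(n)$ steps, in each of which the players name an unvisited neighbor of the current vertex or report that they have none. A search of a graph followed by one of its reverse gives the components. A further $O(n)$ bits determine which components contain an edge. The total is $O(n\log n)$ bits.

Suppose that $\varphi$ is not pumpable. Exchanging the transitions takes $O(n^2)$ bits. For the lower bound, let the players hold sets $X,Y\subseteq\{1,\dots,k\}^2$. Take vertices $a_i,v_i,b_i$ and pairs $(a_i,b_i)$ for $i\le k$. Add an edge $a_i\to v_j$ for each $(i,j)\in X$, and an edge $v_j\to b_i$ for each $(i,j)\in Y$. Some pair is connected iff $X\cap Y\ne\emptyset$.

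The structure $\mathcal K_D$ has $O(k)$ worlds. Each edge of $D$ contributes one transition, and the rest is independent of $X$ and $Y$. Deciding disjointness over a universe of size $k^2$ needs $\Omega(k^2)$ bits with bounded error [13]. ∎

**Recognizing the Linear Case.** For a single modality, the side of the dichotomy can be determined effectively.

**Theorem 7.** *Given an LTL formula $\psi$, deciding whether $\mathsf E^{\circlearrowleft}\psi$ is pumpable is PSPACE-complete.*

*Proof.* We guess a violation of Theorem 1(3) in polynomial space, which suffices by Savitch's theorem. The word $xy^\omega$ and the five test words all have the form $\alpha\beta^\omega$, where $\alpha$ and $\beta$ are fixed products of $O(N^2)$ factors $x$ and $y$.

Recall that a marking of positions by sets of subformulas records their truth values iff two conditions hold. It must obey the local rules for propositions, connectives, $\mathsf X$ and the expansion of $\mathsf U$. Also, for each until, infinitely many marks must omit it or contain its right argument. The true marking is the same on every copy of $\beta$, so one copy is enough.

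We guess the first mark of every factor in the six words. We then guess $x$ letter by letter, advancing the marks of all its occurrences in parallel, and do the same for $y$. Along the way we check the local rules, including those at the boundaries between factors and at the return to the start of $\beta$. For each word we record which until conditions are met within $\beta$. We accept if all conditions hold, $x$ and $y$ have the same first letter, and $\psi$ is marked at the start of $xy^\omega$ but of no test word.

For hardness we reduce from LTL unsatisfiability, which is PSPACE-complete [18]. Given $\theta$ without $\mathtt p$, let $\psi=\mathsf X\mathtt p\wedge\mathsf{XX}(\theta\wedge\mathsf G\neg\mathtt p)$. If $\theta$ is unsatisfiable, condition (3) holds vacuously. Otherwise $\theta$ has a model $\alpha\beta^\omega$ without $\mathtt p$. Let $y=\beta$ and $x=\beta_0\{\mathtt p\}\alpha$, where $\beta_0$ is the first letter of $\beta$. Then $xy^\omega\models\psi$. Each test word either has no $\mathtt p$ or has one beyond position $1$, so condition (3) fails. ∎

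## 5 Discussion

Under the $k$-Cycle Hypothesis, the exponent two in the procedure of Fontaine et al. is optimal, and evaluating a fixed outer formula has exponent either one or two. The proof of Theorem 4 shows why nothing lies in between. A cycle formula cannot observe the moment at which a path returns, so the periodic part of a witness can absorb a walk of any length through an arbitrary graph.

For Boolean combinations, pumpability cannot be replaced by covering invariance. By Theorems 1 and 4, evaluating either conjunct of $\varphi_{\mathrm{alt}}$ is equivalent to PairReach, yet their conjunction takes linear time. This mirrors the fact that mutual reachability can be decided for many pairs at once from the strongly connected components.

One question remains open. Theorem 5 classifies logics by their modalities, but we do not classify individual formulas in which a cycle quantifier occurs under another path quantifier. For these, Theorems 2 and 3 give two sufficient conditions for linear time, and we do not know whether intermediate exponents occur.
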